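# Exact Second-Order Rates for a Class of Source Networks with Degraded Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oohama showed that the finite-length Wyner–Ziv region lies within $O(1/\sqrt n)$ of the asymptotic region, and Zhou has since determined the $1/\sqrt n$ term. We prove results of both kinds for the Heegard–Berger network, in which one message serves any fixed number of decoders. We assume finite alphabets, side information degraded along a chain of strictly positive channels, and a rank condition. The rank condition is void when only the strongest decoder has side information.

We first give an $O(1/\sqrt n)$ outer bound for every length and error probability. We then determine the coefficient of $1/\sqrt n$ exactly, for every fixed error probability, wherever the rate distortion function is differentiable with nonzero partial derivatives. The optimal test channel need not be unique. We also sharpen the asymptotic constant in Oohama's general inequality.

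## I. Definitions of Functions

Fix $K\ge1$. Let $(X,Y_1,\dots,Y_K)$ have a distribution $P$ on a product of finite sets, and put $Y_{K+1}:=X$. Bold letters denote sequences of length $n$, and logarithms are natural.

For $1\le k\le K$, let $\mathcal Z_k$ be a finite set and $d_k:\mathcal X\times\mathcal Z_k\to[0,\infty)$ a distortion measure, extended additively to sequences. After deleting duplicate letters, we may assume that the functions $d_k(\cdot,z)$, $z\in\mathcal Z_k$, are distinct.

The source is memoryless. An encoder sends $M=M(\mathbf X)\in\mathcal M$, and decoder $k$ outputs $\psi_k(M,\mathbf Y_k)$. Given $D=(D_1,\dots,D_K)$, the code *succeeds* if
$$d_k(\mathbf X,\psi_k(M,\mathbf Y_k))\le nD_k\quad\text{for all }k.$$
Let $R(n,\varepsilon,D)$ be the least rate $\frac1n\log|\mathcal M|$ at which success has probability at least $1-\varepsilon$.

**Assumption 1.**

a) $P_X>0$, and there are channels $W_k$ from $\mathcal Y_{k+1}$ to $\mathcal Y_k$, with all entries positive, such that $P_{Y_k|X}$ is the cascade of $W_K,\dots,W_k$.

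b) If $k<K$ and $|\mathcal Y_k|\ge2$, then the matrix $P_{Y_{k+1}|X}$ has rank $|\mathcal X|$.

Only the marginals $P_{XY_k}$ are restricted. For instance, a binary source observed through a cascade of binary symmetric channels with crossover probabilities in $(0,\frac12)$ satisfies Assumption 1 for every $K$.

Let $\mathcal U_k$ be the set of maps $\mathcal Y_k\to\mathcal Z_k$, which we call *rules*. Put $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_K$ and $u^k=(u_1,\dots,u_k)$. A *test channel* $p(u|x)$ is identified with the joint law $P(x,y_1,\dots,y_K)p(u|x)$. Define
$$\imath_k^p(u,x,y_k):=\log\frac{p(u_k|u^{k-1},x)}{p(u_k|u^{k-1},y_k)},\qquad I(p):=\sum_k{\rm E}_p\,\imath^p_k,\qquad d_k(p):={\rm E}_p\,d_k(X,U_k(Y_k)).$$
The rate distortion function of Heegard and Berger [3] and its hyperplane expression are
$$R(D):=\min_{p:\ d_k(p)\le D_k\ \forall k}I(p),\qquad R^{(\lambda)}:=\min_p\Big\{I(p)+\sum_k\lambda_kd_k(p)\Big\}.$$
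Let $\mathcal P^*$ be the set of test channels attaining $R(D)$.

**Assumption 2.** $R$ is finite near $D$ and differentiable at $D$, and $\lambda_k:=-\partial R/\partial D_k>0$ for all $k$.

The function $R$ is convex and nonincreasing. Hence Assumption 2 holds at almost every feasible $D$ at which removing any one distortion constraint strictly lowers the rate. Under Assumption 2 we have $R^{(\lambda)}=R(D)+\lambda\cdot D$. Every $p\in\mathcal P^*$ then attains $R^{(\lambda)}$ and has $d_k(p)=D_k$.

For $p\in\mathcal P^*$, set
$$g(x):=\sum_k{\rm E}_p\big[\imath_k^p+\lambda_kd_k(X,U_k(Y_k))\,\big|\,X=x\big],$$
$$\Sigma(p):={\rm E}_p\,{\rm Cov}_p\Big[\big(\imath^p_k,\ d_k(X,U_k(Y_k))\big)_{k=1}^K\,\Big|\,U,X\Big].$$
Property 1 below shows that $g$ does not depend on $p$. Let $(N^p_k,J^p_k)_{k=1}^K$ be a centered Gaussian vector with covariance $\Sigma(p)$. Let $\Gamma$ be a centered Gaussian variable with variance ${\rm Var}\,g(X)$. Define
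$$G(s):=\sup\Big\{\Pr\{N_k^p\le s_k,\ J_k^p\le t_k\ \forall k\}\ :\ p\in\mathcal P^*,\ \sum_k(s_k+\lambda_kt_k)\le s\Big\},$$
$$F(L):={\rm E}\,G(L-\Gamma),\qquad L^*(\varepsilon):=\inf\{L:F(L)\ge1-\varepsilon\}.$$

**Example 1.** The case $K=1$ is the problem of Wyner and Ziv [2]. Here $F$ is the function found by Zhou [7].

**Example 2.** Let $K=2$ and let $Y_1$ be constant. This is the problem in which side information may be absent [3]. Assumption 1 reduces to $P_{XY_2}>0$. Since $N_1^p=J_1^p=0$,
$$G(s)=\sup_{p\in\mathcal P^*,\,t}\Pr\{N_2^p\le s-\lambda_2t,\ J_2^p\le t\}.$$

## II. Main Results

We first recall the case $K=1$. Oohama [1] combined a new inequality with the change of measure argument of Tyagi and Watanabe [4]. For every finite source he obtained an outer bound at distance
$$\sqrt{\frac{2\rho}n\log\frac1{1-\varepsilon}}+O\Big(\frac1n\Big)$$
from the Wyner–Ziv region, where $\rho$ is a constant. Watanabe [5] later found the exact strong converse exponent. Li and Li [6] gave second-order achievability bounds, including one for Example 2. Zhou [7] determined the second-order term for $K=1$ when any two rows of $P_{Y_1|X}$ have overlapping supports. We know of no matching second-order converse for $K\ge2$.

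Our first result carries the $O(1/\sqrt n)$ outer bound over to $K$ decoders.

**Theorem 1.** *Let Assumption 1 hold. For each $\lambda\in[0,\infty)^K$ there is a constant $c$ such that, for all $n$, $\varepsilon\in(0,1)$ and $D\in[0,\infty)^K$,*
$$R(n,\varepsilon,D)+\lambda\cdot D\ \ge\ R^{(\lambda)}-c\sqrt{\frac1n\log\frac2{1-\varepsilon}}.$$

Our main result identifies the $1/\sqrt n$ term.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every $\varepsilon\in(0,1)$,*
$$R(n,\varepsilon,D)=R(D)+\frac{L^*(\varepsilon)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).$$

For $K=1$ these statements are known under weaker hypotheses on the source [1], [7]. The new cases are $K\ge2$.

The formula has a direct reading. After seeing the source, the encoder has a budget $L-\Gamma$, which it divides into $K$ rate margins and $K$ distortion margins. The converse says that no code gains by sharing these margins, although a general code has no layers at all.

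Two obstacles appear for $K\ge2$. The auxiliary variable of a weak decoder contains side information from both the past and the future, so it is not adapted to a single time order. Also, one constraint on $|\mathcal M|$ has to produce $K$ separate rate constraints. We overcome both by running the code on two coupled copies of the side information.

The use of posterior distributions and martingales, and the aim of making the thresholds depend on the source alone, follow Zhou [7]. The first-order analysis uses blowing-up [11], an argument in the spirit of Witsenhausen [12], and the revealing of random coordinates [13]. The direct part adapts the margins to the source, as in [6], [7], and uses the matching technique of Li and Anantharam [10].

Finally, we sharpen the general inequality [1, Proposition 2]. On a finite product set, let $\omega_p$ be a fixed function plus a fixed linear combination of logarithms of marginals of $p$. Put $\tilde\Psi(p)={\rm E}_p\omega_p$. Let $\tilde\Psi_{\min}$ be its minimum over a compact set $\tilde{\mathcal P}$, and let $\rho^*$ be the largest value of ${\rm Var}_p\,\omega_p$ among the minimizers.

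**Proposition 1.** *As $\alpha\to\infty$,*
$$\tilde\Psi_{\min}-\inf_{p\in\tilde{\mathcal P},\,q}\big\{\tilde\Psi(q)+\alpha\,{\rm KL}(q\|p)\big\}=\frac{\rho^*+o(1)}{2\alpha}.$$

In [1], $p$ is a prescribed function of $q$, so the gap studied there is at most the one above. Its leading constant, the largest variance over all of $\tilde{\mathcal P}$, can therefore be replaced asymptotically by $\rho^*$. The proof is in Appendix F and is independent of the theorems.

## III. Proofs of the Main Results

Assumption 1 is in force throughout. The letter $c$ denotes positive constants that depend only on the source, the distortion measures and $\lambda$. Except in $\Sigma(p)$ and in the actual success probability, we give $(X,Y_K,\dots,Y_1)$ the *chain law* $P_XW_K\cdots W_1$. For the standard concentration inequalities used below, see [14].

For a family $\pi$ of strictly positive kernels $\pi_k(y'|u^k,y)$, with $y'\in\mathcal Y_{k+1}$ and $y\in\mathcal Y_k$, define
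$$\phi_k^\pi(u,y',y):=\log\frac{\pi_k(y'|u^k,y)}{P_{Y_{k+1}|Y_k}(y'|y)},$$
$$\bar\omega^\pi(u,x):=\sum_k{\rm E}\big[\phi_k^\pi(u,Y_{k+1},Y_k)+\lambda_kd_k(x,u_k(Y_k))\,\big|\,X=x\big].$$

**Property 1.** Let $\lambda\in[0,\infty)^K$.

a) We have $I(p)=\sup_\pi\sum_k{\rm E}_p\phi^\pi_k$. For some $\pi$, the function $g(x):=\min_u\bar\omega^\pi(u,x)$ has mean $R^{(\lambda)}$. We fix this $\pi$ and omit it from superscripts.

b) Let $p$ attain $R^{(\lambda)}$ and let $p(u)>0$. Then $\pi_k(\cdot|u^k,y)=p(\cdot|u^k,y)$ for all $k,y$. For all $x$ we have $p(u,x)>0$ and
$$\sum_k{\rm E}_p[\imath_k^p+\lambda_kd_k\,|\,u,x]=\bar\omega(u,x)=g(x).$$
Fix a minimizer $p^*$ whose support $\mathcal U^*\subseteq\mathcal U$ contains those of all minimizers. Then $\imath_k^p-\imath_k^{p^*}$ does not depend on $y_k$.

c) If $\lambda_k>0$ and $u\in\mathcal U^*$, then for each $y\in\mathcal Y_k$ the letter $u_k(y)$ is the unique minimizer of $\sum_xp^*(x|u^k,y)d_k(x,z)$ over $z$.

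The next lemma follows from reverse hypercontractivity [8], which was brought into converse proofs in [9].

**Lemma 1.** *Let $(V_{1,i},\dots,V_{l,i})$, $1\le i\le n$, be independent. Suppose each has a law on a finite product set with all masses at least $w>0$. There is $\gamma=\gamma(w,l)\ge1$ such that, for all sets $E_1,\dots,E_l$,*
$$\Pr\{\mathbf V_j\in E_j\ \forall j\}\ge\prod_j\Pr\{\mathbf V_j\in E_j\}^\gamma.$$

*Two copies of the side information.* Independently at each time, put $A_{K+1}=X$ and draw $A_K,\dots,A_1$ by the chain law. Draw $B_1$ from $W_1(\cdot|A_2)$. Then, for $k=2,\dots,K$, draw $B_k$ with probabilities proportional to
$$W_k(\cdot|A_{k+1})\,W_{k-1}(B_{k-1}|\cdot).$$
Each step resamples one variable of the chain from its conditional law. Therefore:

* $(X,A_K,\dots,A_{k+1},B_k,\dots,B_1)$ has the chain law for every $k$;
* $(A_j,B_j)_{j\le k}$ is independent of $X$ given $A_{k+1}$;
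* the law of $(A_j,B_j)_{j\le K}$ given $X$ is strictly positive.

Fix a code and $\delta>0$. Put
$$\mathcal S_k(\mathbf x):=\{\mathbf y:d_k(\mathbf x,\psi_k(M(\mathbf x),\mathbf y))\le nD_k\},$$
$$\mathcal G:=\{\mathbf x:\Pr\{\mathbf Y_k\in\mathcal S_k(\mathbf x)\,|\,\mathbf x\}\ge\delta\ \ \forall k\}.$$
The success probability is at most $P(\mathcal G)+\delta$. Suppose that $P(\mathcal G)\ge\delta$, and let $\mathbb P$ and $\mathbb E$ denote probability and expectation given $\mathbf X\in\mathcal G$. Assign one new message value to all $\mathbf x\notin\mathcal G$. Conditional laws given $M$ are then unaffected by the conditioning on $\mathcal G$.

Let $\mathcal S_A$ be the event that $\mathbf A_k\in\mathcal S_k(\mathbf X)$ for all $k$, and define $\mathcal S_B$ likewise. By Lemma 1, each has probability at least $\delta^c$ given any $\mathbf x\in\mathcal G$. Put $\mathbf Z_k:=\psi_k(M,\mathbf B_k)$. With $m$ the realized message, put
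$$\Lambda_k(\mathbf y):=-\log\Pr\{M=m\,|\,\mathbf Y_k=\mathbf y\},$$
where the probability is not conditioned on $\mathcal G$. Then $\Lambda_{K+1}(\mathbf X)=0$. For $k\le K$, positivity shows that changing one letter changes $\Lambda_k$ by at most $c$.

Call $k$ *trivial* if $|\mathcal Y_k|=1$. In that case let $\hat U_{k,i}$ be the rule with value $Z_{k,i}$, which is a function of $M$. Otherwise, let $\mu_{k,i}$ be the law of $X_i$ given $(M,\mathbf A_{k+1}^{<i},\mathbf B_k^{>i})$, and let $\hat U_{k,i}(y)$ minimize
$$\sum_x\mu_{k,i}(x)P_{Y_k|X}(y|x)d_k(x,z)$$
over $z$. Write $\hat U_i=(\hat U_{k,i})_k$ and $\hat Z_{k,i}=\hat U_{k,i}(B_{k,i})$. Finally, put
$$\tilde\omega_i(u):=\sum_k\big[\phi_k(u,A_{k+1,i},B_{k,i})+\lambda_kd_k(X_i,u_k(B_{k,i}))\big]-\bar\omega(u,X_i).$$

**Property 2.**

a) For any positive family $\pi'$, define $\Xi_k^{\pi'}$ by
$$\Lambda_k(\mathbf B_k)-\Lambda_{k+1}(\mathbf A_{k+1})=\sum_i\phi_k^{\pi'}(\hat U_i,A_{k+1,i},B_{k,i})-\Xi_k^{\pi'}.$$
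Then $\mathbb E\exp\Xi^{\pi'}_k\le1$. Also, $\Xi_0:=\Lambda_1(\mathbf A_1)-\log|\mathcal M|$ satisfies $\mathbb E\exp\Xi_0\le1/\delta$.

b) We have $d_k(\mathbf X,\mathbf Z_k)\ge d_k(\mathbf X,\hat{\mathbf Z}_k)+Q_k$, where $Q_k$ is a sum of two martingales with bounded increments. Their $i$th increments vanish on the event $Z_{k,i}=\hat Z_{k,i}$, which is predictable for both.

c) The sum $\sum_i\tilde\omega_i(\hat U_i)$ is a sum of two martingales with bounded increments. For any functions $v_i=v_i(\mathbf X)\in\mathcal U$,
$$\mathbb E\Big(\sum_i[\tilde\omega_i(\hat U_i)-\tilde\omega_i(v_i)]\Big)^2\le c\sum_i\mathbb P\{\hat U_i\ne v_i\}.$$

Telescope $\Lambda_1(\mathbf A_1)$ along $\mathbf A_1,\mathbf B_1,\mathbf A_2,\dots,\mathbf B_K,\mathbf X$. Using parts a) and b) and $\bar\omega\ge g$, we obtain the basic inequality
$$\begin{aligned}\log|\mathcal M|+\sum_k\lambda_kd_k(\mathbf X,\mathbf Z_k)\ \ge\ &\sum_ig(X_i)+\sum_i\tilde\omega_i(\hat U_i)+\sum_k\lambda_kQ_k\\&+\sum_k[\Lambda_k(\mathbf A_k)-\Lambda_k(\mathbf B_k)]-\sum_{k=0}^K\Xi_k.\end{aligned}\tag{1}$$

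For the next two properties, let Assumption 2 hold and fix $\delta$ and $L$. Consider a sequence of codes with $P(\mathcal G)\ge\delta$ and
$$\log|\mathcal M|\le nR(D)+L\sqrt n.\tag{2}$$
We say that $\zeta_n=o_P(a_n)$ *on* an event $\mathcal E$ if $1_{\mathcal E}\zeta_n/a_n\to0$ in probability.

**Property 3.** There are functions $v_i=(v_{k,i})_k\in\mathcal U^*$ of $\mathbf X$ alone such that the following hold.

a) $\sum_i\mathbb P\{\hat U_i\ne v_i\}=o(n)$. On $\mathcal S_B$, the number of pairs $(k,i)$ with $Z_{k,i}\ne v_{k,i}(B_{k,i})$ is $o_P(n)$.

b) $\mathbb E\,\Xi_k=o(n)$ for $1\le k\le K$.

c) The distance from the joint type of $(v_i,X_i)_{i\le n}$ to $\mathcal P^*$ tends to zero in probability.

**Property 4.** On $\mathcal S_A\cap\mathcal S_B$, with $v_i^k=(v_{1,i},\dots,v_{k,i})$,
$$\Lambda_k(\mathbf A_k)-\Lambda_k(\mathbf B_k)=\sum_i\log\frac{p^*(v_i^k|Y_k=B_{k,i})}{p^*(v_i^k|Y_k=A_{k,i})}+o_P(\sqrt n).$$

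Property 1 and Lemma 1 are proved in Appendix A. Properties 2, 3 and 4 are proved in Appendices B, C and D.

*Proof of Theorem 1.* Take a code with success probability at least $1-\varepsilon$, and put $\delta=(1-\varepsilon)/2$. Then $P(\mathcal G)\ge\delta$. Given $\mathbf X$, the variables $\Lambda_k(\mathbf A_k)$ and $\Lambda_k(\mathbf B_k)$ have the same mean.

Let $1\le s\le n$. By Property 2 and the inequalities of Azuma–Hoeffding, McDiarmid and Markov, the right side of (1) is at least $nR^{(\lambda)}-c\sqrt{ns}$ outside an event of $\mathbb P$-probability at most $ce^{-s}/\delta$.

Take $s$ to be a large constant times $\log(1/\delta)$. The exceptional probability is then smaller than $\mathbb P(\mathcal S_B)$. On $\mathcal S_B$, the left side of (1) is at most $\log|\mathcal M|+n\lambda\cdot D$, which proves the bound. If this $s$ exceeds $n$, the bound is trivial for large $c$. ∎

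*Proof of Theorem 2.* We first show that codes satisfying (2) have
$$\limsup_n\Pr\{\text{success}\}\le F(L')\qquad\text{for every }L'>L.\tag{3}$$
Fix $\delta,\eta>0$. We may assume $P(\mathcal G)\ge\delta$, since otherwise the success probability is at most $2\delta$.

Put $\Gamma_n=n^{-1/2}\sum_i(g(X_i)-R^{(\lambda)})$. Given $\mathbf X=\mathbf x$, define
$$N_k(\mathbf y):=\frac1{\sqrt n}\sum_i\big[\imath_k^{p^*}(v_i,x_i,y_i)\big]^\circ,\qquad J_k(\mathbf y):=\frac1{\sqrt n}\sum_i\big[d_k(x_i,v_{k,i}(y_i))\big]^\circ,$$
where $\circ$ subtracts the mean over $y_i\sim P_{Y_k|X}(\cdot|x_i)$.

For $u\in\mathcal U^*$, Property 1 b) gives $\phi_k(u,y',y)=\log[p^*(u^k|y')/p^*(u^k|y)]$. Hence, with $a_{K+1}=x$,
$$\sum_k\phi_k(u,a_{k+1},b_k)+\sum_k\log\frac{p^*(u^k|b_k)}{p^*(u^k|a_k)}=\sum_k\imath_k^{p^*}(u,x,a_k).$$
At $(a,b)=(A,B)$, the second sum has mean zero given $X=x$.

By Properties 2 and 3 a), $Q_k=o_P(\sqrt n)$ on $\mathcal S_B$, and replacing $\hat U_i$ by $v_i$ in (1) costs $o_P(\sqrt n)$. Inserting Property 4 in (1) therefore gives
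$$L\ge\Gamma_n+\sum_k\big[N_k(\mathbf A_k)+\lambda_kJ_k(\mathbf B_k)\big]-o_P(1)\qquad\text{on }\mathcal S_A\cap\mathcal S_B.\tag{4}$$
Each of the $2K$ statistics in (4) is evaluated on its own sequence, so we can make all of them large at once.

For $\mathbf x\in\mathcal G$, let $s_k$ be the largest number such that
$$\Pr\{\mathbf A_k\in\mathcal S_k(\mathbf x),\ N_k(\mathbf A_k)\ge s_k\,|\,\mathbf x\}\ge\delta.$$
Define $t_k$ in the same way from $\mathbf B_k$ and $J_k$. By Lemma 1, these $2K$ events occur together with conditional probability at least $\delta^c$. Thus (4) implies that, outside a set of $\mathbf x$ of vanishing probability,
$$\sum_k(s_k+\lambda_kt_k)\le L-\Gamma_n+\eta.\tag{5}$$

Now return to the actual joint law of the side information. Outside a set of $\mathbf x\in\mathcal G$ of vanishing probability,
$$\begin{aligned}\Pr\{\text{success}\,|\,\mathbf x\}&\overset{(a)}\le\Pr\{N_k(\mathbf Y_k)\le s_k,\ J_k(\mathbf Y_k)\le t_k\ \forall k\,|\,\mathbf x\}+2K\delta\\&\overset{(b)}\le G(L-\Gamma_n+c\eta)+\eta+2K\delta.\end{aligned}$$
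Step (a) uses the maximality of $s_k$ and $t_k$. For step (b), the vector $(N_k,J_k)_k$ is a normalized sum of bounded independent terms. By Properties 1 b) and 3 c), its covariance approaches $\{\Sigma(p):p\in\mathcal P^*\}$. By the central limit theorem, its law is eventually within Prokhorov distance $\eta$ of one of the corresponding Gaussian laws. We then apply (5).

Averaging over $\mathbf x$, using $\Gamma_n\Rightarrow\Gamma$ and the monotonicity of $G$, and letting $\delta,\eta\to0$ proves (3).

Appendix E proves the reverse statement: for $L'<L$ there are codes satisfying (2) with
$$\liminf_n\Pr\{\text{success}\}\ge F(L').\tag{6}$$

Both $G$ and $F$ are nondecreasing, with limits $0$ and $1$. It remains to check that $F$ cannot equal $1-\varepsilon$ on an interval. If ${\rm Var}\,\Gamma>0$, then $F$ is a Gaussian convolution of $G$ and is strictly increasing. Otherwise $F=G$. By Gaussian isoperimetry, raising all thresholds by a fixed amount raises a probability bounded away from $0$ and $1$ by a fixed amount, uniformly in $p$. So $G$ has no flat interval at the level $1-\varepsilon$. The theorem now follows from (3) and (6). ∎

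## Appendix

### A. Proofs of Property 1 and Lemma 1

*Part a).* Rearranging and using the Markov chain gives
$$\sum_k\imath_k^p=\sum_k\log\frac{p(u^k|y_{k+1})}{p(u^k|y_k)}=\sum_k\log\frac{p(y_{k+1}|u^k,y_k)}{P(y_{k+1}|y_k)}.\tag{7}$$
Therefore
$$I(p)-\sum_k{\rm E}_p\phi_k^\pi=\sum_k{\rm E}_p\,{\rm KL}\big(p(\cdot|U^k,Y_k)\,\big\|\,\pi_k(\cdot|U^k,Y_k)\big).\tag{8}$$
This proves the first claim and shows that $I$ is convex.

The function ${\rm E}_p\bar\omega^\pi$ is linear in $p$ and concave in $\pi$, and $p$ ranges over a compact convex set. The minimax theorem gives
$$R^{(\lambda)}=\sup_\pi{\rm E}\min_u\bar\omega^\pi(u,X).$$
The functions $\phi^\pi_k$ are uniformly bounded above, so the expression being maximized tends to $-\infty$ when any entry of $\pi$ tends to zero. Hence the supremum is attained.

*Part b).* For a minimizer $p$ we have $R^{(\lambda)}\ge{\rm E}_p\bar\omega\ge{\rm E}g=R^{(\lambda)}$. So (8) vanishes, and $\bar\omega=g$ on the support of $p$. Since $p(x|u,y_K)=\pi_K(x|u,y_K)>0$, that support contains $(u,x)$ for every $x$. The displayed identity follows from (7).

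The minimizers form a convex set, so $p^*$ exists. For all $y'\in\mathcal Y_{k+1}$ and $y\in\mathcal Y_k$, the ratio $p(u^k|y')/p(u^k|y)$ is the same as for $p^*$. Thus $p(u^k|\cdot)/p^*(u^k|\cdot)$ is constant on $\mathcal Y_k$ and on $\mathcal Y_{k+1}$. Applying this to $k$ and $k-1$ gives the last claim.

*Part c).* Suppose that $z$ does at least as well as $u_k(y)$. Let $\tau:\mathcal U\to\mathcal U$ change the value $u_k(y)$ to $z$ in every tuple beginning with $u^k$, and fix all other tuples. Then
$$R^{(\lambda)}\le{\rm E}_{p^*}\bar\omega(\tau U,X)\le R^{(\lambda)}-\sum_j{\rm E}_{p^*}{\rm KL}\big(\pi_j(\cdot|U^j,Y_j)\,\big\|\,\pi_j(\cdot|(\tau U)^j,Y_j)\big).$$
So all these divergences vanish, and $\bar\omega(\tau u,x)=g(x)=\bar\omega(u,x)$ for every $x$. The terms $\phi_j$ cancel, leaving $d_k(\cdot,z)=d_k(\cdot,u_k(y))$. Hence $z=u_k(y)$. ∎

*Proof of Lemma 1.* By induction it suffices to treat $l=2$, and we may take $w<1$. Let $T$ be the tensor product of the operators $w{\rm E}+(1-w){\rm Id}$. The result of [8] states that $\|Tf\|_b\ge\|f\|_a$ for $f\ge0$ whenever $b<a<1$ and $1-w\le(1-a)/(1-b)$.

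Each joint law dominates $w$ times the product of its marginals. Hence $\Pr\{\mathbf V_1\in E_1|\mathbf V_2\}=Tf$ for some $f$ with $0\le f\le1$ and ${\rm E}f=\Pr\{\mathbf V_1\in E_1\}$. Take $a=1-\sqrt{1-w}$ and $b=a/(a-1)$. The reverse Hölder inequality gives
$${\rm E}[1_{E_2}Tf]\ge\|1_{E_2}\|_a\|f\|_a\ge\big(\Pr\{\mathbf V_1\in E_1\}\Pr\{\mathbf V_2\in E_2\}\big)^{1/a}.\qquad∎$$

### B. Proof of Property 2

Let $\mathcal F_{k,i}$ be generated by $M$, by $\mathbf B_1,\dots,\mathbf B_k$, and by $\mathbf A_1^{<i},\dots,\mathbf A_{k+1}^{<i}$. These $\sigma$-fields increase with $i$. The variables $\hat U_{1,i},\dots,\hat U_{k,i}$ and $Z_{k,i}$ are $\mathcal F_{k,i}$-measurable.

By the Markov properties of the coupling, the law of $(X_i,A_{k+1,i})$ given $\mathcal F_{k,i}$ equals its law given $(M,\mathbf A_{k+1}^{<i},\mathbf B_k^{\ge i})$. Let $\nu_{k,i}$ be this conditional law of $A_{k+1,i}$.

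*Part a).* Bayes' rule and the chain rule give
$$\Lambda_k(\mathbf B_k)-\Lambda_{k+1}(\mathbf A_{k+1})=\sum_i\log\frac{\nu_{k,i}(A_{k+1,i})}{P(A_{k+1,i}|B_{k,i})}.$$
Hence
$$\Xi_k^{\pi'}=\sum_i\log\frac{\pi'_k(A_{k+1,i}|\hat U_i^k,B_{k,i})}{\nu_{k,i}(A_{k+1,i})}.\tag{9}$$
The exponentials of the partial sums form a supermartingale, so $\mathbb E\exp\Xi_k^{\pi'}\le1$. Summing over messages gives $\mathbb E\exp\Lambda_1(\mathbf A_1)\le|\mathcal M|/P(\mathcal G)$.

*Part b).* For trivial $k$, take $Q_k=0$. Otherwise there is a function $d_k'$ with
$${\rm E}[d_k'(Y_{k+1},y,z)\,|\,X=x,Y_k=y]=d_k(x,z)\quad\text{for all }x,y,z.\tag{10}$$
For $k=K$, take $d_K$ itself. For $k<K$ and fixed $y$, the matrix $P(y'|x,y)$ arises from $P_{Y_{k+1}|X}$ by positive scalings of rows and columns. It has rank $|\mathcal X|$ by Assumption 1 b), so (10) is solvable.

Put
$$r_{k,i}(z):=\mathbb E[d_k(X_i,z)|\mathcal F_{k,i}]=\sum_{y'}\nu_{k,i}(y')d_k'(y',B_{k,i},z).$$
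By construction, $\hat Z_{k,i}$ minimizes $r_{k,i}$. Let $\Delta_i=d_k(X_i,Z_{k,i})-d_k(X_i,\hat Z_{k,i})$, and let $\Delta_i'$ be the same difference for $d_k'(A_{k+1,i},B_{k,i},\cdot)$. Then $\mathbb E[\Delta_i'|\mathcal F_{k,i}]\ge0$, so we may take
$$Q_k=\sum_i(\Delta_i-\Delta_i')+\sum_i\big(\Delta_i'-\mathbb E[\Delta_i'|\mathcal F_{k,i}]\big).$$
By (10), the $i$th term of the first sum is centered given $(\mathbf X,\mathbf B_k,\mathbf A_{k+1}^{<i})$. Both sums thus have the stated properties.

*Part c).* Fix $x$, and write $A=(A_k)_{k\le K}$ and $B=(B_k)_{k\le K}$. Since their joint law is positive, a function of $A$ that is also a function of $B$ is constant. Taking orthogonal complements, every centered function of $(A,B)$ is the sum of a function centered given $B$ and a function centered given $A$.

Split $\tilde\omega_i(u)$ in this way for each $(u,x)$. The tuple $\hat U_i$ is a function of $(\mathbf X,\mathbf A^{<i},\mathbf B^{>i})$. So the first parts are martingale differences in increasing time given $(\mathbf X,\mathbf B)$. The second parts are martingale differences in decreasing time given $(\mathbf X,\mathbf A)$. The same holds for $\tilde\omega_i(\hat U_i)-\tilde\omega_i(v_i)$, whose two parts vanish when $\hat U_i=v_i$. Orthogonality of martingale differences gives the bound. ∎

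### C. Proof of Property 3

*Step 1: repairing the decoders.* Given $\mathbf x\in\mathcal G$, McDiarmid's inequality places $\mathbf B_k$ within Hamming distance $n^{2/3}$ of $\mathcal S_k(\mathbf x)$ with probability $1-o(1)$. Let $T_k$ list the changes leading to a nearest point of that set, and let $T_k$ be empty if the distance is larger. Let $\mathbf Z_k'$ be the output of decoder $k$ on the changed sequence.

Then $H(T_k)=o(n)$, and $\mathbf Z_k'=\mathbf Z_k$ on $\mathcal S_B$. Also, $d_k(\mathbf X,\mathbf Z_k')\le nD_k$ with probability $1-o(1)$.

For nontrivial $k$, put $\varrho_{k,i}=r_{k,i}(Z'_{k,i})-r_{k,i}(\hat Z_{k,i})\ge0$. Then
$$\begin{aligned}\mathbb E\,d_k(\mathbf X,\hat{\mathbf Z}_k)+\sum_i\mathbb E\varrho_{k,i}&=\sum_i\mathbb E\,r_{k,i}(Z'_{k,i})\\&\overset{(a)}=\sum_i\mathbb E\,d_k'(A_{k+1,i},B_{k,i},Z'_{k,i})+o(n)\\&\overset{(b)}=\mathbb E\,d_k(\mathbf X,\mathbf Z_k')+o(n)\le nD_k+o(n).\end{aligned}\tag{11}$$
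Step (a) uses Pinsker's inequality and $\sum_iI(A_{k+1,i};T_k|\mathcal F_{k,i})\le H(T_k)$. Step (b) uses (10), since $\mathbf Z'_k$ is a function of $(\mathbf X,\mathbf B_k)$. For trivial $k$ we have $\mathbf Z'_k=\mathbf Z_k=\hat{\mathbf Z}_k$, and the final bound holds with $\varrho_{k,i}=0$.

*Step 2: near optimality.* Take expectations in Property 2 a) and sum over $k$. For every $\pi'$,
$$\sum_{k,i}\mathbb E\,\phi_k^{\pi'}(\hat U_i,A_{k+1,i},B_{k,i})-\sum_{k\ge1}\mathbb E\,\Xi_k^{\pi'}=\mathbb E\Lambda_1(\mathbf A_1)\le nR(D)+o(n),\tag{12}$$
and $\mathbb E\,\Xi_k^{\pi'}\le0$.

Given $\mathbf X$, the tuple $\hat U_i$ is independent of the side information at time $i$. The average law of $X_i$ tends to $P_X$. So (11), (12) and Property 1 a) show that every limit of the average law of $(\hat U_i,X_i)$ lies in $\mathcal P^*$. In particular, $\sum_i\mathbb P\{\hat U_i\notin\mathcal U^*\}=o(n)$.

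Now take $\pi'=\pi$ in (12), add $\lambda_k$ times (11) for each $k$, and use $\bar\omega\ge g$. This gives
$$\sum_{k,i}\lambda_k\mathbb E\varrho_{k,i}-\sum_{k\ge1}\mathbb E\,\Xi_k=o(n).$$
Part b) follows, and so does $\sum_i\mathbb E\varrho_{k,i}=o(n)$.

By (9), part b) and Pinsker's inequality, $\nu_{k,i}$ approaches $\pi_k(\cdot|\hat U_i^k,B_{k,i})$ on average over $i$. By (10) and Property 1 b), $r_{k,i}$ therefore approaches the function minimized in Property 1 c). That function has a unique minimizer, and there are only finitely many such functions. Hence
$$\sum_i\mathbb P\{Z'_{k,i}\ne\hat U_{k,i}(B_{k,i})\}=o(n).\tag{13}$$

*Step 3: the rules depend on the source alone.* Define $\check U_{k,i}$ like $\hat U_{k,i}$ with time reversed. It is a function of $(M,\mathbf B_k^{<i},\mathbf A_{k+1}^{>i})$, and it satisfies (13) with the same $\mathbf Z_k'$. Given $\mathbf X$, the letter $B_{k,i}$ is independent of both rules and takes each value with probability at least $c$. Thus $\sum_i\mathbb P\{\hat U_{k,i}\ne\check U_{k,i}\}=o(n)$.

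Let $v_{k,i}$ be a most probable value of $\hat U_{k,i}$ given $\mathbf X$. Apply Lemma 1, given $\mathbf X$, to the sequences $(\mathbf A_{k+1}^{<i},\mathbf B_k^{>i})$ and $(\mathbf B_k^{<i},\mathbf A_{k+1}^{>i})$. When $k=K$, each letter of $\mathbf A_{K+1}$ ranges over a one-point set. We obtain
$$\mathbb P\{\hat U_{k,i}\ne\check U_{k,i}|\mathbf X\}\ge\big(|\mathcal U_k|^{-1}\,\mathbb P\{\check U_{k,i}\ne v_{k,i}|\mathbf X\}\big)^\gamma.$$
Jensen's inequality now gives $\sum_i\mathbb P\{\hat U_i\ne v_i\}=o(n)$. Replace any $v_i\notin\mathcal U^*$ by a fixed element of $\mathcal U^*$, which affects $o(n)$ indices in expectation. Together with (13), this proves part a).

*Step 4: the type.* Let $\hat p$ be the joint type of $(v_i,X_i)$, extended by the side information channels. Its $X$-marginal tends to $P_X$. Part a), (13) and the law of large numbers given $\mathbf X$ yield $d_k(\hat p)\le D_k+o_P(1)$.

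Sum Property 2 a) over $k$, and use $\Lambda_k(\mathbf A_k)-\Lambda_k(\mathbf B_k)=o_P(n)$. In the same way we get
$$\sum_k{\rm E}_{\hat p}\phi_k^{\pi'}\le R(D)+o_P(1)$$
for each fixed $\pi'$. Let $\pi'$ run through a countable dense set. By Property 1 a), every limit in distribution of $\hat p$ lies in $\mathcal P^*$ almost surely. This proves part c). ∎

### D. Proof of Property 4

Fix $k$. We work with one chain $(\mathbf X,\mathbf Y_K,\dots,\mathbf Y_1)$, and let $\mathcal S$ be the event that all decoders succeed on it. The conclusions then apply to both copies.

Put $\mathbf V=(\mathbf Y_1,\dots,\mathbf Y_k)$. Let $\mathcal A$ be the event that, at all but $\epsilon_nn$ times $i$, each decoder $j\le k$ outputs $v_{j,i}(Y_{j,i})$. By Property 3 a), we can choose $\epsilon_n\to0$ with $\mathbb P(\mathcal S\setminus\mathcal A)\to0$.

*Step 1: on $\mathcal A$, decoder $k$ knows the rules.* Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $(M,\mathbf V)$. Given $(\mathbf X,\mathbf X')$, the law of $\mathbf V$ is proportional to
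$$P(\mathbf V|\mathbf X)\,P(\mathbf V|\mathbf X')\,/\,P(M,\mathbf V).$$
This changes by a bounded factor when one letter changes. So each letter, given any set of other letters, takes each value with probability at least $c$.

Fix $\beta>0$, and suppose that $v_i^k(\mathbf X)\ne v_i^k(\mathbf X')$ at $\beta n$ or more times. The number of times at which the two sets of rules give different outputs then dominates a binomial variable with parameters $\lceil\beta n\rceil$ and $c$. With probability tending to one it exceeds $2\epsilon_nn$. In that case $\mathcal A$ cannot hold for both $\mathbf X$ and $\mathbf X'$, because the actual outputs depend only on $(M,\mathbf V)$.

Let $a=\mathbb P(\mathcal A|M,\mathbf V)$. Let $\theta$ be the expected fraction of times at which two independent draws of $(v_i^k)_i$, given $(M,\mathbf V)$ and $\mathcal A$, differ. We have shown that $\mathbb E[a^2\theta]\to0$, so $\mathbb E[a\theta]\to0$ by the Cauchy–Schwarz inequality. Since $\mathbb P(\mathcal A)$ stays bounded away from zero, Fano's inequality gives
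$$h_n:=\frac1n\sum_iH(v_i^k\,|\,M,\mathbf V,\mathcal A)\to0.$$

*Step 2: revealing a few rules.* Choose integers $l=l_n$ with
$$l/\sqrt n\to\infty,\qquad l=o(n),\qquad lh_n=o(\sqrt n).$$
Let $C$ consist of $l$ independent uniform times together with the values $v_i^k$ at those times. Let $\xi$ be minus the logarithm of the probability of these values, given the times and $(M,\mathbf Y_k)$. By the Markov chain, conditioning on $\mathbf V$ in place of $\mathbf Y_k$ gives the same $\xi$. Hence
$$\mathbb E[\xi1_{\mathcal A}]\le lh_n+\mathbb E[a\log(1/a)]\le lh_n+1,$$
and so
$$\xi=o_P(\sqrt n)\quad\text{on }\mathcal S.\tag{14}$$

The function $\xi$ has bounded differences in $\mathbf Y_k$, uniformly in $l$. So $\xi-\mathbb E[\xi|\mathbf X,C]=o_P(l)$. Since $\mathbb P(\mathcal S|\mathbf X,C)\ge\delta^c$, (14) implies that $\xi=o_P(l)$ without restriction to $\mathcal S$. Moreover $\mathbb Ee^\xi\le|\mathcal U|^l$, so $\xi/l$ is uniformly integrable and $\mathbb E\xi=o(l)$.

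By the chain rule, $\mathbb E\xi$ is a sum of $l$ conditional entropies, each at least $\frac1n\sum_iH(v_i^k|M,C,\mathbf Y_k)$. Hence there are estimates $\bar v_i$, depending only on $(M,C,\mathbf Y_k)$, with $\sum_i\mathbb P\{\bar v_i\ne v_i^k\}=o(n)$.

*Step 3: linearization.* By (9) and Property 3 a), b),
$$-H(\mathbf Y_{k+1}|M,\mathbf Y_k)-\sum_i\mathbb E\log\pi_k(Y_{k+1,i}|v_i^k,Y_{k,i})=o(n).$$
Conditioning further on $C$ and replacing $v_i^k$ by $\bar v_i$ changes the left side by $o(n)$. The result is the expected divergence of the law of $\mathbf Y_{k+1}$, given $(M,C,\mathbf Y_k)$, from $\prod_i\pi_k(\cdot|\bar v_i,Y_{k,i})$. Superadditivity of divergence and Pinsker's inequality give
$$\sum_i\mathbb E\big\|\mathbb P(Y_{k+1,i}=\cdot\,|M,C,\mathbf Y_k)-p^*(\cdot|v_i^k,Y_{k,i})\big\|_1^2=o(n).\tag{15}$$

Given $(\mathbf X,C)$, consider
$$f(\mathbf y):=\log P(M,C,\mathbf y)-\sum_i\log p^*(y_i|v_i^k),$$
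where $P(M,C,\mathbf y)$ is the probability of the realized $(M,C)$ together with $\mathbf Y_k=\mathbf y$. Changing $y_i$ to $y$ multiplies $P(M,C,\mathbf y)$ by
$$\mathbb E\Big[\frac{W_k(y|Y_{k+1,i})}{W_k(y_i|Y_{k+1,i})}\,\Big|\,M,C,\mathbf y\Big].$$
If $Y_{k+1,i}$ had the law $p^*(\cdot|v_i^k,y_i)$, this mean would equal $p^*(y|v_i^k)/p^*(y_i|v_i^k)$, and $f$ would not change. The change in $f$ is therefore at most $c$ times the $i$th norm in (15). The Efron–Stein inequality yields
$$\mathbb E\,{\rm Var}(f(\mathbf Y_k)\,|\,\mathbf X,C)=o(n).$$

Using the same $C$ for both copies, we get $f(\mathbf A_k)-f(\mathbf B_k)=o_P(\sqrt n)$. Up to a term that does not depend on $\mathbf y$,
$$f(\mathbf y)=-\Lambda_k(\mathbf y)-\xi-\sum_i\log p^*(v_i^k|y_i).$$
Applying (14) to each copy completes the proof. ∎

### E. Proof of the Bound (6)

We use shared randomness, which is fixed at the end.

*A sampling device* [10]. Attach independent unit exponential variables $E_{\mathbf u}$ to all words $\mathbf u$. For a law $q$, the word minimizing $E_{\mathbf u}/q(\mathbf u)$ has law $q$. Given that this word is $\mathbf u$, the minimum $T$ is a unit exponential variable, and the other differences $E_{\mathbf u'}-Tq(\mathbf u')$ are independent unit exponential variables. So, for another law $q'$, the expected number of words $\mathbf u'$ with $E_{\mathbf u'}/q'(\mathbf u')<E_{\mathbf u}/q'(\mathbf u)$ is at most $q(\mathbf u)/q'(\mathbf u)$.

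The encoder sends a random hash of $\mathbf u$ of $l$ nats. The decoder takes the word with that hash that minimizes $E_{\mathbf u'}/q'(\mathbf u')$. Its conditional error probability is at most
$$e^{-l}q(\mathbf u)/q'(\mathbf u).\tag{16}$$

*The main block.* Fix $\eta>0$ and a large constant $b$. Reserve the last $n_2=\lceil b\sqrt n\rceil$ letters, and compute $\Gamma_n$ from the first $n_1=n-n_2$ letters. Round $L'-\Gamma_n+\eta$ up to a point $s$ of a fixed finite grid of mesh $\eta$. Choose the grid so that it covers this value with probability at least $1-\eta$.

For each grid point, fix $p$ and $(s_k,t_k)_k$ attaining $G(s)$ within $\eta$. Only finitely many choices occur, so laws of large numbers hold for all of them simultaneously.

The encoder draws $\mathbf U_1,\dots,\mathbf U_K$ in turn from the product laws of $p(u_k|u^{k-1},x)$, using independent copies of the device. It computes
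$$\bar I_k=\sum_{i\le n_1}{\rm E}_p[\imath_k^p|U_i,X_i],\qquad\bar D_k=\sum_{i\le n_1}{\rm E}_p[d_k|U_i,X_i].$$
By Property 1 b),
$$\sum_k(\bar I_k+\lambda_k\bar D_k)=n_1R^{(\lambda)}+\sqrt n\,\Gamma_n.\tag{17}$$
It sends a hash of $\mathbf U_k$ of length $l_k=\bar I_k+\sqrt n(s_k+2\eta)$. Announcing the lengths and all other choices costs $O(\log n)$. Each decoder $j\ge k$ decodes layer $k$ with the product law of $p(u_k|u^{k-1},y_j)$, and decoder $k$ outputs $U_{k,i}(Y_{k,i})$.

Let $\mathcal E$ be the event that, for all $k$,
$$\sum_{i\le n_1}\imath_k^p(U_i,X_i,Y_{k,i})\le\bar I_k+\sqrt n(s_k+\eta),$$
$$\sum_{i\le n_1}d_k(X_i,U_{k,i}(Y_{k,i}))\le\bar D_k+\sqrt n(t_k+\eta).$$
The central limit theorem, applied given $(\mathbf X,\mathbf U)$ and then to $\Gamma_n$, shows that $\liminf\Pr(\mathcal E)\ge F(L')-c\eta$.

Either $\imath_k^p\equiv0$ or its mean is positive. So, on $\mathcal E$, all $l_k$ are positive except with vanishing probability. By (16), decoder $k$ then recovers layer $k$ from the earlier layers, except with vanishing probability.

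For a decoder $j>k$, the mean of the log ratio in (16) is smaller by $I(U_k;Y_j|U^{k-1},Y_k)$ per letter, computed under the chain law. If this is positive, the law of large numbers suffices. If it is zero, positivity gives $p(u_k|u^{k-1},y_j)=p(u_k|u^{k-1},y_k)$ for all $y_j,y_k$, so the two log ratios coincide. Thus, on $\mathcal E$, all decoders recover their layers except with vanishing probability.

*The reserved block.* Define $D'$ by
$$n_2D_k'=nD_k-\bar D_k-\sqrt n(t_k+\eta).$$
Since $d_k(p)=D_k$, there is a constant $b_0$, independent of $b$, such that $\|D'-D\|\le b_0/b$ with probability at least $1-\eta$.

Round $D'$ down to a point $D''$ of a finite grid of mesh $\eta/b$. Encode the reserved letters at distortion $D''$ and rate $R(D'')+\eta/b$, with success probability tending to one. Such codes are given by [3], or by the scheme above and the law of large numbers. By differentiability at $D$, for large $b$ this block needs at most
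$$n_2\big(R^{(\lambda)}-\lambda\cdot D'\big)+c\eta\sqrt n$$
nats.

When $\mathcal E$ holds and both blocks are decoded, every distortion constraint is met. By (17), the total length is at most
$$nR(D)+\sqrt n(\Gamma_n+s+c\eta)\le nR(D)+\sqrt n(L'+c\eta).$$
In the exceptional cases the encoder sends a fixed message. For small $\eta$ the codes satisfy (2), and letting $\eta\to0$ slowly gives (6). ∎

### F. Proof of Proposition 1

Write $\omega_p=\phi+\sum_l\kappa_l\log p_{S_l}$, where the $p_{S_l}$ are marginals, and put $\kappa=1+\sum_l|\kappa_l|$. If ${\rm KL}(q\|p)<\infty$, then
$$|\tilde\Psi(q)-{\rm E}_q\omega_p|=\Big|\sum_l\kappa_l\,{\rm KL}(q_{S_l}\|p_{S_l})\Big|\le\kappa\,{\rm KL}(q\|p).$$
The mean ${\rm E}_p[1/p_{S_l}]$ is at most the alphabet size. By Hölder's inequality, ${\rm E}_pe^{|\omega_p|/\kappa}$ is therefore bounded uniformly in $p$. Hence, uniformly in $p$ as $\beta\to\infty$,
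$$\inf_q\{{\rm E}_q\omega_p+\beta\,{\rm KL}(q\|p)\}=-\beta\log{\rm E}_pe^{-\omega_p/\beta}=\tilde\Psi(p)-\frac{{\rm Var}_p\,\omega_p}{2\beta}+O(\beta^{-2}).$$
Taking $\beta=\alpha\pm\kappa$ shows that $\alpha$ times the gap equals
$$\max_{p\in\tilde{\mathcal P}}\Big\{\tfrac12{\rm Var}_p\,\omega_p-\alpha\big(\tilde\Psi(p)-\tilde\Psi_{\min}\big)\Big\}+O(1/\alpha).$$
The mean and the variance are continuous in $p$. By compactness, this tends to $\rho^*/2$. ∎

## References

[1] Y. Oohama, "A new inequality related to proofs of strong converse theorems for source or channel networks," arXiv preprint, Jan. 2019.

[2] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[3] C. Heegard and T. Berger, "Rate distortion when side information may be absent," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

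[4] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," arXiv:1805.04625.

[5] S. Watanabe, "Tight exponential strong converses for lossy source coding with side-information and distributed function computation," arXiv:2504.16380.

[6] X. Li and C. T. Li, "New second-order achievability bounds for coding with side information via type deviation convergence," arXiv:2510.20241.

[7] L. Zhou, "Exact second-order asymptotics for the discrete Wyner–Ziv problem," arXiv:2610.11998.

[8] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013.

[9] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2, 2019.

[10] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

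[11] R. Ahlswede, P. Gács, and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrsch. Verw. Gebiete*, vol. 34, 1976.

[12] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[13] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
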